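\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}}
\DeclareMathOperator{\med}{med}

\title{Sybil-Resilient Parameter Update by Counting Objectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A community that cannot tell its fake identities (\emph{sybils}) from its
genuine members can protect its decisions by favoring the status quo.
Shahaf, Shapiro and Talmon showed how to do so for a real parameter, using a
median from which extreme votes are suppressed. We give a shorter proof of
their theorem. Suppose that all $n$ agents vote, at most $t<n$ of them are
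sybils, and $t$ votes are suppressed. Then the new value lies between the
status quo and the genuine median, and if $t<n/3$ the genuine agents can obtain
any value they agree on. The proof counts the agents who object to a change,
which reduces safety to one chain of inequalities. The same count gives their
supermajority result for one proposal. For ordinal elections, we show that
their safety theorem fails as stated, and prove it for a stricter rule.
\end{abstract}

\section{Introduction}

When some ballots may be fake, a voting rule faces two demands. It should make
no change that the genuine agents would reject (\emph{safety}), and it should
leave them able to make changes (\emph{liveness}). Shahaf, Shapiro and
Talmon~\cite{sst} formalized these demands for electorates in which everyone
votes and the fraction of sybils has a known bound~$\sigma$. We take their
Theorem~4 as their main theorem, since it is the one that asserts both
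properties. It says that their Suppress Outer-$\sigma$ rule for updating a real
parameter is safe and live when $\sigma<1/3$.

Our proof looks at the objectors to a change. A count of supporters has to be
discounted, because some supporters may be fake. An upper bound on the number
of objectors needs no discount, because it also bounds the number of genuine
objectors. So if there are at most $t$ sybils among $n$ agents, and fewer than
$(n-t)/2$ agents object, then the genuine objectors are a minority of the
genuine agents. We never need to ask how the sybils voted.

We go through the three settings of~\cite{sst} in order. For one proposal, the
count recovers their Theorem~1 and Corollaries~1 and~2. For ordinal elections,
we give a counterexample to their Theorem~2, with as few as four agents, and
apply the count to a stricter rule. Finally, we prove the main theorem
(Theorem~\ref{thm:main} below): the rule that suppresses $t<n$ votes is safe
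against $s\le t$ sybils, and live when $2s+t<n$. That proof uses only the
definitions and one elementary lemma on medians, and can be read without
Sections~\ref{sec:one} and~\ref{sec:ordinal}.

\mypara{Related Work}
The use of the status quo as a distinguished alternative follows Shapiro and
Talmon~\cite{rasc}. We know of two earlier routes to the main theorem. The
original proof~\cite{sst} distinguishes whether any sybil above the genuine
median survives suppression. If none does, it follows the median through
deletions and insertions of votes. Otherwise, it exchanges the labels of sybils
and genuine agents until none does.

Meir et al.~\cite{meir} express the rule as a median with virtual votes for the
status quo, reduce the real line to two alternatives, and analyze the resulting
binary rule. Their results are broader than ours: they cover abstention and
approximate safety, and include a lower bound for all rules.

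The ingredients of our count are familiar. Describing a median by majority
comparisons goes back at least to Black~\cite{black}, and is also the idea of
reducing the line to a binary vote as in~\cite{meir}. Quorums of more than
$(n+t)/2$ participants~\cite{bracha} and the removal of $t$ extreme
values~\cite{dolev} are standard in Byzantine agreement. Stolz and
Wattenhofer~\cite{stolz} study agreement on a value close to the median of the
correct processes. Our contribution is the direct argument for the rule
of~\cite{sst}, together with the ordinal counterexample.

\section{Abstract Model}

The model is that of~\cite{sst}. A set $V$ of $n$ agents is partitioned into
genuine agents $H$ and sybils $S$. Everyone votes, and we identify a set of
agents with the multiset of its votes. The set $A$ of alternatives contains the
status quo $r$ and at least one other element. A rule sees the votes but not
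the partition.

Each of our rules has a parameter $t$ with $0\le t<n$, intended as an upper
bound on $|S|$. It corresponds to the penetration bound $\sigma=t/n$.

\subsection{Safety and Liveness}

In each setting, a \emph{base rule} maps the genuine votes to a set of
acceptable outcomes. The rules we prove safe elect a single alternative, so we
state the definitions for that case.

\begin{definition}[Safety]
A rule is \emph{safe} if, for all votes, its outcome on $V$ is either $r$ or an
outcome of the base rule on $H$.
\end{definition}

\begin{definition}[Liveness]
A rule is \emph{live} if, given any $a\in A\setminus\{r\}$ and any votes of
$S$, the agents in $H$ can vote so that the outcome is $a$.
\end{definition}

\subsection{Counting Objectors}

\begin{definition}[Small Set]
A set $O\subseteq V$ is \emph{small} if $|O|<(n-t)/2$.
\end{definition}

In particular, $S$ is small exactly when $2|S|+t<n$.

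\begin{observation}\label{obs:count}
If $|S|\le t$, then a small set contains fewer than half of the genuine agents.
\end{observation}

\begin{proof}
For small $O$ we have $|O\cap H|\le|O|<(n-t)/2\le|H|/2$.
\end{proof}

\section{Sybil-Resilience for One Proposal}\label{sec:one}

Let $A=\{p,r\}$. The base rule elects $p$ if more than half of $H$ vote for it,
and $r$ otherwise.

\begin{definition}[Supermajority Rule]
The \emph{$\sigma/2$-supermajority rule} elects $p$ if it receives more than
$(1+\sigma)n/2=(n+t)/2$ votes, and $r$ otherwise. Equivalently, it elects $p$
exactly when the set of agents voting for $r$ is small.
\end{definition}

\begin{theorem}[One Proposal]\label{thm:one}
The $\sigma/2$-supermajority rule is safe if $|S|\le t$. It is live if and only
if $2|S|+t<n$.
\end{theorem}

\begin{proof}
For safety, apply Observation~\ref{obs:count} to the agents voting for $r$. If
$S$ is small, the genuine agents elect $p$ by all voting for it. If $S$ is not
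small, the sybils block $p$ by all voting for $r$.
\end{proof}

With $t=|S|$, the liveness condition reads $\sigma<1/3$.

\section{Sybil-Resilient Ordinal Elections}\label{sec:ordinal}

Now $A$ is finite and votes are strict rankings. Say that $a$ \emph{beats} $b$
if more than half of $H$ rank $a$ above $b$. Say that $a$ \emph{overrides} $b$
if the set of agents in $V$ who rank $b$ above $a$ is small, that is, if $a$
wins against $b$ by a $\sigma/2$-supermajority.

The base rule is the conservative Condorcet rule of~\cite{sst}. Among the
alternatives that beat $r$, it elects the one that beats all the others; if
there is none, it elects $r$. The supermajority Condorcet criterion
of~\cite{sst} considers the alternatives that override $r$, and requires that
one of them be elected if it overrides all the others. Theorem~2 of~\cite{sst}
states that a rule meeting this criterion with $t=|S|$ is safe. The next
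observation refutes this.

\begin{observation}[A Counterexample]
For every even $n\ge4$ and every $t$ with $1\le t<n$, there is an election with
three alternatives and one sybil in which this criterion forces an unsafe
outcome.
\end{observation}

\begin{proof}
Let $n=2k+2$ and take the votes
\[
\begin{array}{ll}
k+1\text{ genuine agents:} & d\succ c\succ r,\\
k\text{ genuine agents and the sybil:} & c\succ r\succ d.
\end{array}
\]
Nobody ranks $r$ above $c$, while $n/2$ agents rank $r$ above $d$. Thus $c$ is
the only alternative that overrides $r$, and it is elected. But $d$ beats both
$r$ and $c$, by $k+1$ votes to $k$, so the base rule elects $d$ alone.
\end{proof}

\begin{remark}
The argument in~\cite{sst} compares the winner only with the alternatives that
override $r$, whereas the base rule also considers those that merely beat $r$.
The example is unaffected by making the supermajority threshold non-strict, or
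by admitting $r$ itself as a contender.
\end{remark}

To restore safety, it suffices to compare the winner with everything.

\begin{theorem}[Ordinal Elections]
Consider the rule that elects an alternative if it overrides every other member
of $A$, and elects $r$ if none does. It is safe if $|S|\le t$. It is live if
and only if $2|S|+t<n$.
\end{theorem}

\begin{proof}
A set and its complement cannot both be small, so the rule is well defined. If
it elects $c\ne r$ and $|S|\le t$, then $c$ beats every other alternative by
Observation~\ref{obs:count}, so the base rule elects $c$. If $S$ is small, the
genuine agents elect any alternative by all ranking it first. Otherwise, the
sybils block every change by all ranking $r$ first.
\end{proof}

We claim no novelty for this rule. Supermajority Condorcet winners are defined
in~\cite{sst}, and Meir et al.~\cite{meir} also treat several alternatives, to
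our recollection with a rule of this form.

\section{Sybil-Resilient Parameter Update}\label{sec:parameter}

Here $A=\mathbb{R}$, each vote is a real number, and $t$ is an integer. The
following definitions are from~\cite{sst}.

\begin{definition}[Reality-Aware Median]
Given a nonempty multiset $X$ of votes, add one copy of $r$ if $|X|$ is even,
and sort the result. Its middle entry is $\med(X)$.
\end{definition}

The acceptable outcomes form the closed interval between $r$ and
$\med(H)$.\footnote{This is the meaning of safety that~\cite{sst} gives in
words and uses in its proof, and the one used in~\cite{meir}. The set formula
for the base rule in~\cite{sst} lists only the votes in this interval. That
cannot be intended: for $r=0$, $H=\{1,3,3\}$, $S=\{2\}$ and $t=1$, their rule
elects $2$.}

\begin{definition}[Suppress Outer Rule]
Let $L$ consist of the $n-t$ lowest votes and $U$ of the $n-t$ highest votes.
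The \emph{Suppress Outer rule} elects
\[
\mathcal{R}_t(V)=
\begin{cases}
\med(L) & \text{if } r<\med(L)\le\med(V),\\
\med(U) & \text{if } \med(V)\le\med(U)<r,\\
r & \text{otherwise.}
\end{cases}
\]
\end{definition}

The objectors to raising the parameter as far as $x$ are the agents who vote
below $x$. Let $b_x(X)$ be the number of votes in $X$ that are strictly less
than $x$.

\begin{lemma}[Medians by Counting]\label{lem:median}
Let $X$ be a nonempty multiset of votes.
\begin{enumerate}
\item[(i)] For $x>r$, we have $\med(X)\ge x$ if and only if $b_x(X)<|X|/2$.
\item[(ii)] If more than half of the votes in $X$ equal $q$, then $\med(X)=q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the sorted list defining $\med(X)$ have $2k+1$ entries. Its middle entry is
at least $x$ exactly when at most $k$ entries are below $x$. This means
$b_x(X)\le k$ if $|X|=2k+1$, and $b_x(X)\le k-1$ if $|X|=2k$, since the added
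$r$ is below $x$. This proves~(i). In~(ii), $q$ fills at least $k+1$
consecutive places, and so fills the middle one.
\end{proof}

\begin{theorem}[Resilience of the Suppress Outer Rule]\label{thm:main}
Let $t$ be an integer with $0\le t<n$. The rule $\mathcal{R}_t$ is safe if
$|S|\le t$, and live if $2|S|+t<n$.
\end{theorem}

\begin{proof}
\emph{Safety.} The outcome $r$ is safe, so by reflection about $r$ we may
assume that the outcome is $x=\med(L)>r$. Then $x$ is a vote in $L$, so every
vote below $x$ is in $L$. Using Lemma~\ref{lem:median}(i) for the strict
inequality, we get
\begin{equation}\label{eq:chain}
b_x(H)\;\le\;b_x(V)\;=\;b_x(L)\;<\;\frac{n-t}{2}\;\le\;\frac{|H|}{2}.
\end{equation}
By Lemma~\ref{lem:median}(i) again, $r<x\le\med(H)$.

\emph{Liveness.} Let all genuine agents vote $q$. Each of $L$, $U$ and $V$ has
at least $n-t>2|S|$ votes, of which at most $|S|$ differ from $q$. By
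Lemma~\ref{lem:median}(ii), all three medians equal $q$, so the rule
elects~$q$.
\end{proof}

\begin{remark}
The Suppress Outer-$\sigma$ rule of~\cite{sst} is $\mathcal{R}_t$ with
$t=\sigma n$, which we round down if it is not an integer. If
$|S|\le\sigma n$, then $|S|\le t$. If also $\sigma<1/3$, then
$2|S|+t\le3\sigma n<n$. Hence Theorem~\ref{thm:main} gives Theorem~4
of~\cite{sst} in full, including repeated votes and either parity of $n$,
$|H|$ and $t$. It also gives safety for every $\sigma<1$.
\end{remark}

\mypara{Tightness and Conservatism}
The chain~\eqref{eq:chain} holds whenever $x=\med(L)>r$, with any set of at
least $n-t$ agents in the role of $H$. This has two consequences. The second,
and the choice $H=L$ in its proof, come from the last remark of~\cite{sst}.

\begin{corollary}[Tightness]
If $2|S|+t\ge n$, then $\mathcal{R}_t$ is not live.
\end{corollary}

\begin{proof}
Let the sybils vote $r$. An outcome $x>r$ would give
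$|S|\le b_x(V)<(n-t)/2$, a contradiction.
\end{proof}

\begin{corollary}[Least Conservatism]
Let $\mathcal{R}$ be an update rule that is safe for every partition with
$|S|\le t$. Then $\mathcal{R}(V)$ always lies in the closed interval between
$r$ and $\mathcal{R}_t(V)$.
\end{corollary}

\begin{proof}
By reflection, it is enough to consider $\mathcal{R}(V)>r$. Safety for the
partition with $H=L$ gives $r<\mathcal{R}(V)\le x$, where $x=\med(L)$. With $V$
in the role of $H$, the chain~\eqref{eq:chain} and Lemma~\ref{lem:median}(i)
give $x\le\med(V)$. Hence $\mathcal{R}_t(V)=x$.
\end{proof}

\section{Discussion}

The safety proof of Theorem~\ref{thm:main} uses one fact about the genuine
agents: there are at least $n-t$ of them. It therefore needs neither the case
distinction nor the exchange of labels in~\cite{sst}, and it never has to track
how a median moves as votes are inserted and deleted. It also needs no virtual
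voters, auxiliary election or binary theorem, as the route of~\cite{meir} does.
The bound of one third is the requirement that $t$ sybils form a small set,
$t<(n-t)/2$.

\mypara{Partial participation}
For one proposal, the count extends to abstention, provided the rule knows $n$.
Elect $p$ when the set of agents who did not vote for $p$, abstainers included,
is small. If $|S|\le t$, safety follows from Observation~\ref{obs:count}. If
$m$ genuine agents abstain, the others can elect $p$ whenever
$|S|+m<(n-t)/2$. For $t=|S|$ this is $3|S|+2m<n$, the condition that Meir et
al.~\cite{meir} obtain and prove optimal.

\begin{thebibliography}{9}

\bibitem{black}
D.~Black.
On the rationale of group decision-making.
\emph{Journal of Political Economy}, 56(1):23--34, 1948.

\bibitem{bracha}
G.~Bracha.
Asynchronous Byzantine agreement protocols.
\emph{Information and Computation}, 75(2):130--143, 1987.

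\bibitem{dolev}
D.~Dolev, N.~A. Lynch, S.~S. Pinter, E.~W. Stark, and W.~E. Weihl.
Reaching approximate agreement in the presence of faults.
\emph{Journal of the ACM}, 33(3):499--516, 1986.

\bibitem{meir}
R.~Meir, G.~Shahaf, E.~Shapiro, and N.~Talmon.
Sybil-resilient social choice with partial participation.
arXiv:2001.05271, 2020. Later retitled \emph{Safe Voting: Resilience to
Abstention and Sybils}.

\bibitem{sst}
G.~Shahaf, E.~Shapiro, and N.~Talmon.
Sybil-resilient reality-aware social choice.
In \emph{Proceedings of IJCAI '19}, pages 572--579, 2019. arXiv:1807.11105.

\bibitem{rasc}
E.~Shapiro and N.~Talmon.
Incorporating reality into social choice.
In \emph{Proceedings of AAMAS '18}, pages 1188--1192, 2018.

\bibitem{stolz}
D.~Stolz and R.~Wattenhofer.
Byzantine agreement with median validity.
In \emph{Proceedings of OPODIS '15}, LIPIcs 46, pages 22:1--22:14, 2016.

\end{thebibliography}

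\end{document}
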